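# Test for bandability of high-dimensional covariance matrices and decay index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banding and tapering estimators are justified when the covariance $\Sigma$ lies in the bandable class of Bickel and Levina, where the tail sums of each row decay like $k^{-\alpha}$. Existing tests address the narrower hypothesis that $\Sigma$ is exactly banded. We construct a test for bandability itself. It detects every covariance whose squared Frobenius distance from the class, divided by $p$, exceeds a multiple of
$$(n\log p)^{-(2\alpha+1)/(2\alpha+2)}+n^{-1}.$$
Only a fourth moment condition and $\log p\le n$ are required. Matching lower bounds show that this is the minimax separation rate for $p\ge\sqrt n$, outside a transition range where $\log p=n^{1/(2\alpha+1)-o(1)}$. We also find the separation needed to identify the decay index $\alpha$.

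## 1. Introduction

When the dimension $p$ is comparable to or larger than the sample size $n$, a covariance matrix $\Sigma=(\sigma_{ij})$ can be estimated well only under a structural assumption. For ordered variables, the standard assumption is the bandability condition of Bickel and Levina (2008),
$$\max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le Mk^{-\alpha}\qquad\text{for } k=1,2,\ldots.\tag{1.1}$$
They showed that under (1.1), with bounded eigenvalues, banding the sample covariance is consistent. Cai, Zhang and Zhou (2010) obtained the minimax rates, including $n^{-(2\alpha+1)/(2\alpha+2)}$ for the squared Frobenius loss divided by $p$. Decay conditions of this kind also underlie the adaptive estimator of Cai and Yuan (2012), the bandwidth selector of Qiu and Chen (2015) and the tensor estimator of Sun, Chen and Qiu (2026).

Qiu and Chen (2012) pointed out that no method was available for checking whether a covariance is bandable. As a step towards one, they tested whether $\Sigma$ is exactly banded, using a $U$-statistic for the sum of squares outside the band. Maximum-type tests of that hypothesis were studied by Cai and Jiang (2011), Xiao and Wu (2013) and Shao and Zhou (2014). Wang, Xu and Zheng (2022) raised the question of bandability again, and also addressed it by testing bandedness. The two hypotheses are quite different. An autoregressive covariance is bandable, yet a consistent test eventually rejects each fixed bandwidth for it. Minimax results are known for the identity hypothesis [Cai and Ma (2013)], also with a decay condition on the alternative [Butucea and Zgheib (2016)]. We know of none in which (1.1) is the null hypothesis.

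The closest ideas come from Gaussian sequence and white noise models. Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018) showed that testing a convex hypothesis can be as hard as estimation, up to logarithmic factors. Carpentier (2015) studied tests for smoothness, and Kania et al. (2025) studied tests for a norm ball. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) estimated $L_1$ and $\ell_1$ norms by smooth approximation, with lower bounds from moment matching. The resulting logarithmic gain in effective sample size was emphasized by Jiao et al. (2015). Zhou, Li and Zhang (2021) carried this approach to non-Gaussian data through degenerate $U$-statistics. We use all of these ideas. The additional difficulty in (1.1) is that each row is subject to many nested $\ell_1$ constraints, and different rows may violate different ones. The distance from the class is therefore not a sum over the entries of $\Sigma$.

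This paper determines the minimax separation rate for (1.1). For $\sqrt n\le p\le\exp(n^\gamma)$ with $\gamma<1/(2\alpha+1)$, it equals the Frobenius estimation rate with $n$ replaced by $n\log p$. Bandability is then harder to test than bandedness by a power of $n$, although testing it is strictly easier than estimating $\Sigma$. When $n^{1/(2\alpha+1)}\le\log p\le n$, the rate is $n^{-1}$, as for bandedness.

Section 2 sets out the hypotheses, the assumptions and the statistic. Section 3 gives the test and its optimality. Section 4 treats estimation of $\alpha$. The proofs are in the Appendix.

## 2. Preliminary

Fix $\alpha,M>0$ and write $\tau(k)=Mk^{-\alpha}$. Let
$$K_j=\Big\{x\in\mathbb R^p:\sum_{i:|i-j|>k}|x_i|\le\tau(k)\text{ for all integers }k\ge1\Big\}.$$
Let $\mathcal B(\alpha,M)$ be the set of symmetric matrices $A$ whose $j$th row $A_j$ lies in $K_j$ for every $j$. These are the symmetric matrices satisfying (1.1). Put
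$$\mathcal D_{\alpha,M}(\Sigma)=p^{-1}\inf_{A\in\mathcal B(\alpha,M)}\|\Sigma-A\|_F^2 .$$
With the banded matrices in place of $\mathcal B(\alpha,M)$, this is $p^{-1}$ times the quantity estimated by Qiu and Chen (2012). We consider
$$H_0:\Sigma\in\mathcal B(\alpha,M)\qquad\text{vs.}\qquad H_1(\rho):\mathcal D_{\alpha,M}(\Sigma)\ge\rho .$$

**Assumption 1.** $X_1,\ldots,X_n$ are independent and identically distributed with mean zero and covariance $\Sigma$. For a known constant $\kappa\ge3$, we have $\max_j\sigma_{jj}\le\kappa$ and $\operatorname{Var}(X_1'AX_1)\le\kappa^2\|A\|_F^2$ for all real $p\times p$ matrices $A$.

This covers the model $X=\Gamma Z$ of Bai and Saranadasa (1996), used by Qiu and Chen, when $\|\Sigma\|$ is bounded. Indeed, if the components of $Z$ have fourth moment $3+\Delta$, then $\operatorname{Var}(X'AX)\le(2+\Delta_+)\|\Sigma\|^2\|A\|_F^2$. In particular, it covers every $N(0,\Sigma)$ with eigenvalues in $[1/2,2]$. We call these laws *regular normal*. If $\|\Sigma\|\le\kappa$, an unknown mean can be removed by using $(X_{2i}-X_{2i-1})/\sqrt2$ and doubling $\kappa$.

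**Assumption 2.** As $n\to\infty$, $p=p(n)\to\infty$ and $\log p\le n$.

The statistic estimates a smooth majorant of the distance. For a resolution $\delta\in(0,1]$, let
$$k_*=\delta^{-1/(\alpha+1)},\qquad \varepsilon=k_*\delta^2,\qquad\lambda_{ij}=\delta(|i-j|/k_*)^{\alpha/2}.$$
Let $F(z)=c_F\int_0^z y^{-3}\sin^4y\,dy$, where $c_F$ makes $\int_0^\infty F(y)y^{-2}dy=1$. This function is entire, and $F(x)\asymp\min(x^2,1)$ on the real line. Define
$$Q_j(z)=\sum_{i:|i-j|>k_*}\lambda_{ij}^2F(z_i/\lambda_{ij}),\qquad \Phi(A)=\frac1p\sum_{j=1}^p\{Q_j(A_j)+H_j(A_j)\}.$$
The term $Q_j$ is a truncated sum of squares outside a band. The term $H_j$, defined in (A.8), is an entire function that becomes large when a constraint of $K_j$ is violated.

Write the Taylor series of $\Phi$ at zero as $\sum_r\Phi_r(A,\ldots,A)$, with $\Phi_r$ symmetric and $r$-linear. Our statistic is
$$T_n=\sum_{r=0}^n\frac{(n-r)!}{n!}\sum^{*}_{i_1,\ldots,i_r}\Phi_r(X_{i_1}X_{i_1}',\ldots,X_{i_r}X_{i_r}'),\tag{2.1}$$
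where $\sum^*$ runs over distinct indices. We take $\delta=L(n\log p)^{-1/2}$ for a large constant $L$.

Gross violations are handled separately. Form $\lceil\log p\rceil$ disjoint groups of $\lfloor n/\lceil\log p\rceil\rfloor$ observations. Let $\tilde\sigma_{ij}$ be the median of the group averages of the $(i,j)$th entry of $XX'$, and put $t=4e^3\kappa(\log p/n)^{1/2}$. We say that *the screen rejects* if the matrix $((|\tilde\sigma_{ij}|-t)_+)$ is not in $\mathcal B(\alpha,M)$.

## 3. Main results

The main step is the following deterministic result.

**Proposition 1.** *There is a constant $C_0$, depending only on $\alpha$ and $M$, such that the following holds for all $p$, $j$ and $\delta\in(0,1]$. The function $H_j$ is entire on $\mathbb C^p$ and nonnegative on $\mathbb R^p$, and:*

(a) *$\inf_{x\in K_j}\|\theta-x\|_2^2\le C_0\{\varepsilon+Q_j(\theta)+H_j(\theta)\}$ for all $\theta\in\mathbb R^p$;*

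(b) *$Q_j(x)\le C_0\varepsilon$ and $|H_j(z)|\le\varepsilon\exp(C_0\|z-x\|_\infty/\delta)$ for all $x\in K_j$ and $z\in\mathbb C^p$.*

The growth bound in (b) does not involve the dimension. Because of it, estimating one $H_j$ costs a variance of order $\varepsilon^2p^{C/L}$, and averaging over the $p$ rows more than compensates for the factor $p^{C/L}$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $L$ sufficiently large. Suppose that each row $\Sigma_j$ is within $\ell_\infty$ distance $2t$ of $K_j$. Then for all large $n$,*
$$|\mathrm E(T_n)-\Phi(\Sigma)|\le\varepsilon,\qquad\operatorname{Var}(T_n)\le C\Big\{\frac{\varepsilon^2}{\sqrt p}+\frac1{n^2}+\frac{\Phi(\Sigma)}{np}\Big\}.$$

The proposed test rejects $H_0$ if the screen rejects or if
$$T_n>c_n:=(C_0+3)\varepsilon+C_1/n.$$
Let
$$\rho_{np}(\alpha)=(n\log p)^{-(2\alpha+1)/(2\alpha+2)}+n^{-1}.$$

**Theorem 1.** *Let Assumption 2 hold and let $\eta\in(0,1/2)$. There are constants $L,C_1,C_2$, depending only on $\alpha,M,\kappa,\eta$, with the following property. For all large $n$, uniformly over the distributions in Assumption 1, the test rejects with probability at most $\eta$ under $H_0$ and at least $1-\eta$ under $H_1(C_2\rho_{np}(\alpha))$.*

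The lower bounds hold for normal data with well-conditioned covariances. They persist when the alternative is required to be far from a larger class.

**Theorem 2.** *Fix $M'\ge M$. Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the sum of the maximal type I and type II errors for testing $\Sigma\in\mathcal B(\alpha,M)$ against $\mathcal D_{\alpha,M'}(\Sigma)\ge\rho$ among regular normal laws.*

(i) *If $p\ge\sqrt n$ and $\log p\le n^\gamma$ for some $\gamma\in(0,1/(2\alpha+1))$, then $\mathcal R_n(c\rho_{np}(\alpha))\to1$ for some $c>0$.*

(ii) *If $p\ge n^{1/\alpha}$, then $\lim_{c\downarrow0}\liminf_n\mathcal R_n(c/n)=1$.*

Let $\rho^*_{np}$ be the infimum of those $\rho$ for which some test of $H_0$ against $H_1(\rho)$ has both error probabilities at most $\eta$, uniformly under Assumption 1. Theorems 1 and 2 give
$$\rho_{np}^*\asymp\begin{cases}(n\log p)^{-(2\alpha+1)/(2\alpha+2)},&\text{if } \sqrt n\le p\le\exp(n^\gamma),\ \gamma<1/(2\alpha+1),\\[2pt] n^{-1},&\text{if } n^{1/(2\alpha+1)}\le\log p\le n.\end{cases}$$
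Between these ranges, where $\log p=n^{1/(2\alpha+1)-o(1)}$, our bounds determine $\rho^*_{np}$ only up to a factor $n^{o(1)}$.

The constants have not been calibrated for practical use, and we make no claim about the cost of computing the part of $T_n$ that comes from $H_j$. Omitting that part loses a power of $\log p$. What remains can be computed in $O(n^2p^2)$ arithmetic operations from elementary symmetric polynomials.

**Proposition 3.** *If $\log p=o(n)$, the test with $\delta=t$ and $H_j$ omitted satisfies Theorem 1 with $(\log p/n)^{(2\alpha+1)/(2\alpha+2)}$ in place of $\rho_{np}(\alpha)$.*

One might prefer to measure separation in the operator norm, in which banding is usually studied. The rank-one prior used for the identity hypothesis, as in Cai and Ma (2013), shows that this cannot be done when $p\gg n$.

**Proposition 4.** *Let $p/n\to\infty$. Consider testing $N(0,I)$ against the regular normal laws whose covariance is at operator norm distance at least $1/7$ from $\mathcal B(\alpha,M)$. For every test, the sum of the two maximal errors is at least $1-o(1)$.*

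## 4. Decay index estimation

For a bandable covariance, the index $\alpha$ determines the order of the optimal bandwidth. Fix candidates $\alpha_1<\cdots<\alpha_J$. The classes $\mathcal B(\alpha_i,M)$ decrease with $i$. For $\Sigma\in\mathcal B(\alpha_1,M)$, let $\alpha(\Sigma)$ be the largest candidate whose class contains $\Sigma$.

Apply the test of Theorem 1, with error bound $\eta/J$, to $\alpha_2,\alpha_3,\ldots$ in turn. Set $\hat\alpha=\alpha_{i-1}$ if the first rejection occurs at $\alpha_i$, and $\hat\alpha=\alpha_J$ if there is none. Consider the separation condition
$$\mathcal D_{\alpha_i,M}(\Sigma)\ge b_i\,\rho_{np}(\alpha_i)\quad\text{whenever }\alpha(\Sigma)=\alpha_{i-1},\qquad 2\le i\le J.\tag{4.1}$$

**Theorem 3.** (i) *Under Assumptions 1 and 2 and (4.1), with sufficiently large constants $b_i$, we have $P\{\hat\alpha\ne\alpha(\Sigma)\}\le\eta$ for all large $n$.*

(ii) *Fix $i\ge2$ and let $p$ be as in Theorem 2(i) with $\alpha=\alpha_i$. If $b_i$ is sufficiently small then, whatever the other constants, every estimator of $\alpha(\Sigma)$ has maximal error probability at least $1/2-o(1)$ over the regular normal laws satisfying (4.1).*

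## Appendix

Write $\ell=\log p$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,M,\kappa$. They do not depend on $\delta$ or $L$. The function $F$ is even and is nondecreasing on $[0,\infty)$. From its normalization and the bound $|\sin z|\le\min(|z|,1)e^{|\operatorname{Im}z|}$,
$$\int_0^\infty F(x/b)\,db=|x|,\quad |F(z)|\le C\min(|z|^2,1)e^{4|\operatorname{Im}z|},\quad|F'(z)|\le C\min(|z|,1)e^{4|\operatorname{Im}z|}.\tag{A.1}$$

The first lemma replaces dependent, non-Gaussian noise by independent complex Gaussian noise. It expresses the variance of the degenerate expansion in Zhou, Li and Zhang (2021) through the norm of Bargmann (1961). Let $\varsigma=(e\kappa^2/n)^{1/2}$, and let $Z$ have independent standard complex normal entries, with $\mathrm E|Z_i|^2=1$.

**Lemma 1.** *Let $Y_1,\ldots,Y_n$ be i.i.d. vectors with mean $\theta$ and covariance at most $\kappa^2I$. Let $P$ be a real polynomial of degree at most $n$, and let $U$ be its $U$-statistic, formed as in (2.1). Then $\mathrm EU=P(\theta)$ and $\operatorname{Var}(U)\le\mathrm E|P(\theta+\varsigma Z)-P(\theta)|^2$.*

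*Proof.* Write $P(\theta+h)=\sum_rP_r(h,\ldots,h)$ with symmetric tensors $P_r$, and let $\|P_r\|$ be the Hilbert–Schmidt norm. Substitute $Y_i=\theta+(Y_i-\theta)$ in $U$ and expand. This shows that $U$ is the sum over $r$ of the averages of $P_r(Y_{i_1}-\theta,\ldots,Y_{i_r}-\theta)$ over subsets of size $r$. Terms from different subsets are orthogonal. Since $n!/(n-r)!\ge(n!)^{r/n}\ge(n/e)^r$,
$$\operatorname{Var}(U)\le\sum_{r\ge1}\binom nr^{-1}\kappa^{2r}\|P_r\|^2\le\sum_{r\ge1}r!\,\varsigma^{2r}\|P_r\|^2 .$$
The variables $P_r(Z,\ldots,Z)$ are orthogonal, with second absolute moments $r!\|P_r\|^2$. The claim follows. $\square$

The next lemma treats a single $\ell_1$ constraint.

**Lemma 2.** *Let $q\ge2$ be even. For any $d\ge1$, $\tau,a>0$ and $u,R\ge1$, there is an entire function $g$ on $\mathbb C^d$, nonnegative on $\mathbb R^d$, with the following properties. The constants depend only on $q$.*

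(i) *$|g(z)|\le\exp(Cua^{-1}R^{1/q}\|z-x\|_\infty)$ whenever $x\in\mathbb R^d$ and $\|x\|_1\le\tau$.*

(ii) *$g(\theta)\ge ce^u/R$ whenever $\theta\in\mathbb R^d$, $\sum_i(|\theta_i|-a)_+\ge\tau$, and at least $d/R$ coordinates satisfy $|\theta_i|\ge a$.*

*Proof.* Let $f(z)=c_fz^{-2}\sin^{q+2}z$, normalized so that $\int_0^\infty f(x/b)\,db=|x|$ for real $x$. We first show that there is a constant $C_*$ such that, for real $x$, $h>0$, $|z-x|\le h$ and $s\ge C_*h$,
$$\int_0^\infty|f(z/b)|e^{-s/b}db\le|x|+Ch^qs^{1-q}.\tag{A.2}$$
Take $C_*\ge2(q+2)$. Since $|f(z/b)|\le C|z/b|^qe^{(q+2)h/b}$, the integral is at most $C(|x|^q+h^q)s^{1-q}$. This proves (A.2) when $|x|\le c_*s$, for a small constant $c_*$.

Now let $|x|>c_*s$, and take $C_*\ge2/c_*$, so that $h\le|x|/2$. The bound $|f'(y)|\le C\min(|y|,|y|^{-1})e^{(q+2)|\operatorname{Im}y|}$ gives
$$\int_0^\infty|f(z/b)-f(x/b)|e^{-s/b}db\le C\int_0^\infty\frac hb\min\Big(\frac{|x|}b,\frac b{|x|}\Big)db\le Ch .$$
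Restricting the integral to $b\in[|x|,2|x|]$ shows that $\int_0^\infty f(x/b)(1-e^{-s/b})db\ge cs$. Hence the left side of (A.2) is at most $|x|-cs+Ch$. This is at most $|x|$ if $C_*$ is large.

Next let $\psi_\infty=\int_0^\infty f(y)y^{-1}dy$, $a_0=a/(\sup_{\mathbb R}f+\psi_\infty)$ and $\Omega=4u/a_0$. For $\beta>0$, define
$$g_\beta(z)=e^{-\beta\tau}\sum_{r\ge0}\frac{\beta^r}{r!}\int_{[a_0,\infty)^r}\mathrm I\Big\{\sum_{l=1}^r b_l^{-1}\le\Omega\Big\}\prod_{l=1}^r\Big\{\sum_{i=1}^df(z_i/b_l)\Big\}db_1\cdots db_r .$$
The series converges locally uniformly, so $g_\beta$ is entire. It is nonnegative on $\mathbb R^d$. For real $x$, put
$$\varphi(x)=\int_{a_0}^\infty f(x/b)\,db,\qquad\psi(x)=\int_{a_0}^\infty f(x/b)\frac{db}b=\int_0^{|x|/a_0}f(y)\frac{dy}y .$$
Then $\psi\le\psi_\infty$, and $\psi_0=\psi(a)>0$ depends only on $q$. Let $g$ be the average of $g_\beta$ over
$$\beta=2^{-l}\frac{uR}{a_0\psi_0d},\qquad l=0,\ldots,\lfloor\log_2(\psi_\infty R/\psi_0)\rfloor .$$

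For (i), we may assume by continuity that $h=\|z-x\|_\infty>0$. Bound the indicator by $\exp\{s(\Omega-\sum_l b_l^{-1})\}$ and apply (A.2) to each coordinate. This gives
$$|g_\beta(z)|\le\exp\{s\Omega+\beta(\|x\|_1-\tau)+C\beta dh^qs^{1-q}\}.$$
Since $\beta d\le CuR/a$, the choice $s=C_*R^{1/q}h$ proves (i).

For (ii), let $\Pi$ be a Poisson process on $[a_0,\infty)$ with intensity $\beta\sum_if(\theta_i/b)\,db$. Then
$$g_\beta(\theta)=\exp\Big[\beta\Big\{\sum_i\varphi(\theta_i)-\tau\Big\}\Big]\,P\Big(\sum_{b\in\Pi}b^{-1}\le\Omega\Big).$$
The sum over $\Pi$ has mean $\beta\Psi$, where $\Psi=\sum_i\psi(\theta_i)\in[\psi_0d/R,\psi_\infty d]$.

We have $\varphi\ge a_0\psi$ and $\varphi(x)\ge|x|-a_0\sup_{\mathbb R}f$. Using the first inequality for $|x|\le a$ and the second for $|x|>a$ gives $\varphi(x)\ge(|x|-a)_++a_0\psi(x)$. Therefore $\sum_i\varphi(\theta_i)-\tau\ge a_0\Psi$.

One of the chosen values of $\beta$ satisfies $u\le\beta a_0\Psi\le2u$. For that value, Markov's inequality yields $g_\beta(\theta)\ge e^u/2$. There are at most $CR$ values of $\beta$, so (ii) follows. $\square$

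The following property of the projection is familiar for polymatroids [Fujishige (1980)].

**Lemma 3.** *Let $x$ be the Euclidean projection of $\theta$ on $K_j$, and let $r_i=|\theta_i-x_i|$. Then $r_i=|\theta_i|-|x_i|$. If some $r_i$ exceeds $a>0$, there is a $k\ge1$ such that:*

- *$\sum_{|i-j|>k}|x_i|=\tau(k)$;*
- *every $i$ with $r_i>a$ has $|i-j|>k$;*
- *$|x_i|\le(|\theta_i|-a)_+$ whenever $|i-j|>k$.*

*Proof.* The set $K_j$ is preserved by changing signs and shrinking coordinates. We may therefore assume $\theta\ge0$, and then $0\le x\le\theta$. Among the indices with $r_i>a$, let $i_0$ be nearest to $j$. Some constraint $k<|i_0-j|$ is tight, since otherwise $x_{i_0}$ could be increased. Take the largest such $k$.

Suppose that $|i-j|>k$, $x_i>0$ and $r_i<a$. Moving a small amount from $x_i$ to $x_{i_0}$ reduces the distance to $\theta$. It increases only the tail sums with index in $[|i-j|,|i_0-j|)$, and these constraints are slack. This is a contradiction. $\square$

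Summing the functions of Lemma 2 over all constraints would inflate the null value by the number of constraints. To avoid this, we select one constraint by means of a smooth partition of unity. Fix $j$ and $w>0$, and for $v=1,2,\ldots$ put
$$k_v=\lceil\{M/(vw)\}^{1/\alpha}\rceil,\qquad J_v=\{i:k_v<|i-j|\le k_1\}.$$
The sets $J_v$ increase with $v$, and
$$\sum_{i\in J_v}|x_i|\le vw\qquad\text{for }x\in K_j.\tag{A.3}$$
Given $v_0=2^{s_0}$, let $V$ be the least power of two that is at least $\max(2v_0,M/w)$. For $v_0\le v\le V$, let $S_v(x)=\sum_{i\in J_v\setminus J_{v_0}}|x_i|$.

**Lemma 4.** *If the integer $s_0$ exceeds a constant, there are entire functions $\pi_v$, $v_0\le v\le V$, which form a probability vector at each point of $\mathbb R^p$ and have the following properties.*

(i) *$\sum_v|\pi_v(z)|\le\exp(\Lambda\|\operatorname{Im}z\|_\infty)$, where $\Lambda=Cw^{-1}(M/w)^{1/\alpha}2^{-s_0/(4\alpha)}$.*

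(ii) *Let $\theta\in\mathbb R^p$ and $x\in K_j$, with $|x_i|\le|\theta_i|$ for all $i$. Then $\pi(\theta)$ gives mass at least $1/2$ to those $v$ for which*
$$S_v(\theta)-vw\ge\max_{v_0\le v'\le V}\{S_{v'}(x)-v'w\}-2w.\tag{A.4}$$

*Proof.* We form random estimates $\hat S_v$ and let $\pi(\theta)$ be the law of the smallest maximizer of $\hat S_v-vw$. The randomization is Jackson's smoothing in the angular variable, used much as in amplitude estimation [Brassard et al. (2002)].

*Construction.* For $s_0\le s<\log_2V$, the shell $J_{2^{s+1}}\setminus J_{2^s}$ has at most $p_s=2\{M/(2^sw)\}^{1/\alpha}$ elements. Call $J_{v''}\setminus J_{v'}$ a block of this shell if $(v',v'']$ is a dyadic subinterval of $(2^s,2^{s+1}]$ with integer endpoints. There are $s+1$ generations of blocks, and each generation partitions the shell into at most $2^s$ blocks. Each $J_v\setminus J_{v_0}$ is a disjoint union of blocks, with at most one from each generation of each shell.

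Let $\chi=1/(32\alpha+8)$ and $r=\lceil8\alpha\rceil$. For a block $I$ of shell $s$ and $0\le l\le l_{\max}$, put
$$w_s=2^{-s/(2\alpha)}w,\qquad b_l=2^lw_s/p_s,\qquad\mu=|I|/p_s+2^{-s},$$
$$y_{I,l}(z)=\sum_{i\in I}\int_{b_l}^{2b_l}F(z_i/b)\,db,\qquad A=\mu2^lw_s\sup_{\mathbb R}F,\qquad D=\lfloor\mu2^{(1-\chi)l}\rfloor .$$
On $\mathbb R^p$ we have $0\le y_{I,l}\le A$. For $x\in K_j$, the coordinates in any shell are at most $M$ in absolute value. By (A.1), we can thus fix a finite $l_{\max}$ such that, for all $x\in K_j$ and all blocks,
$$\sum_{i\in I}|x_i|-\sum_ly_{I,l}(x)\le C|I|w_s/p_s.\tag{A.5}$$

Write $y_{I,l}(\theta)=A\sin^2(\vartheta/2)$. Independently for each $(I,l)$, draw $\zeta\in[-\pi,\pi]$ with density proportional to
$$\big[\sin\{(D+1)\zeta/2\}/\sin(\zeta/2)\big]^{4r}.$$
This density is an even trigonometric polynomial of degree $2rD$. It is at most $C(D+1)\min\{1,((D+1)|\zeta|)^{-4r}\}$, so $\mathrm E\zeta^{2r}\le C(D+1)^{-2r}$. Set
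$$\bar y=\min\{y_{I,l}(\theta),2^{s+1}w\},\qquad\hat y=\min\big[A\sin^2\{(\vartheta+\zeta)/2\},2^{s+1}w\big].$$
Let $\bar S_v$ and $\hat S_v$ be the sums of $\bar y$ and $\hat y$, respectively, over all $l$ and over the blocks making up $J_v\setminus J_{v_0}$.

*Proof of (ii).* By (A.1), $\bar S_v\le S_v(\theta)$. By (A.3) and the monotonicity of $F$, $\bar y\ge y_{I,l}(x)$. Hence (A.5) gives $\bar S_v\ge S_v(x)-w/2$ when $s_0$ is large.

Since $|\sqrt{\hat y}-\sqrt{\bar y}|\le\sqrt A|\zeta|/2$ and $\bar y\le\min(A,2^{s+1}w)$,
$$(\mathrm E|\hat y-\bar y|^r)^{1/r}\le C\Big\{\frac{\sqrt{\bar yA}}{D+1}+\frac A{(D+1)^2}\Big\}\le C\Big\{\frac{A^{1-2\chi}(2^{s+1}w)^{2\chi}}{D+1}+\frac A{(D+1)^{1+3\chi}}\Big\}.$$
Now $D+1\ge\mu2^{(1-\chi)l}$, $\mu\ge2^{-s}$ and $(1-\chi)(1+3\chi)\ge1+\chi$. The right side is therefore at most
$$Cw_s2^{\chi s(4+1/\alpha)}2^{-\chi l}=Cw_s2^{s/(8\alpha)}2^{-\chi l}.$$
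Taking the maximum over the blocks of one generation costs a factor $2^{s/r}\le2^{s/(8\alpha)}$. Summing over scales, generations and shells gives
$$\mathrm E\max_v|\hat S_v-\bar S_v|\le Cw\sum_{s\ge s_0}(s+1)2^{-s/(4\alpha)}\le w/4$$
for large $s_0$. Thus, with probability at least $1/2$, we have $S_v(x)-w\le\hat S_v\le S_v(\theta)+w$ for all $v$. On this event the maximizer satisfies (A.4).

*Proof of (i).* The probability of any event determined by the $\hat y$'s is, in each $\vartheta$, an even trigonometric polynomial of degree at most $2rD$. Hence $\pi_v$ is a polynomial in the functions $y_{I,l}$ with these degrees, and so it is entire. By (A.1), it is bounded by some finite multiple of $\exp(\Lambda_0\|\operatorname{Im}z\|_\infty)$, where
$$\Lambda_0=\sum_{s,I,l}\frac{8rD}{b_l}\le C\sum_{s\ge s_0}(s+1)\frac{p_s}{w_s}\le\Lambda .$$
Here we used that $\mu$ sums to at most 2 over each generation.

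Let $G=\sum_ve_v\pi_v$ with complex constants $|e_v|=1$, and write $z=\xi+\mathrm i\xi'$. The function $\omega\mapsto G(\xi+\omega\xi')\exp(\mathrm i\Lambda\|\xi'\|_\infty\omega)$ is bounded in the upper half-plane, and its modulus is at most 1 on the real axis. By the Phragmén–Lindelöf principle, its modulus at $\omega=\mathrm i$ is at most 1. Choosing the $e_v$ to align the phases of $\pi_v(z)$ proves (i). $\square$

**Proof of Proposition 1.** For $m=0,1,\ldots$, put
$$a=2^m\delta,\qquad N=8^{-m}k_*,\qquad w=Na/8 .$$
Since $k_*\delta=k_*^{-\alpha}$, the integer $k_1$ belonging to this $w$ is
$$d_m=\lceil(8M4^m)^{1/\alpha}k_*\rceil.\tag{A.6}$$
Take $s_0$ to be a sufficiently large constant multiple of $m+1$. Then Lemma 4 applies, and
$$\Lambda\le1/\delta,\qquad|J_V\setminus J_{v_0}|\le2\{M/(v_0w)\}^{1/\alpha}\le N/4.\tag{A.7}$$

Let $R=\max(1,4d_m/N)\le C2^{(3+2/\alpha)m}$, and fix an even $q\ge6+4/\alpha$. Let $u=C'(m+1)$, with $C'\ge1$ chosen below. Let $g_v$ be the function of Lemma 2 for the coordinates in $J_v$, with radius $vw$ and these $a,u,R$. Put $g_v=0$ if $J_v$ is empty. Define
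$$H_{jm}=\frac{2^{-m-1}\varepsilon}{v_0+1}\Big(\sum_{v=1}^{v_0}g_v+\sum_{v=v_0}^V\pi_vg_v\Big),\qquad H_j=\sum_{m\ge0}H_{jm}.\tag{A.8}$$

*Part (b).* We have $ua^{-1}R^{1/q}\le CC'(m+1)2^{-m/2}/\delta$. By (A.3), Lemma 2(i) and Lemma 4(i),
$$|H_{jm}(z)|\le2^{-m-1}\varepsilon\exp(CC'\|z-x\|_\infty/\delta)\qquad\text{for }x\in K_j.$$
So the series for $H_j$ converges locally uniformly and obeys the stated bound.

For $Q_j$, use $\lambda^2F(x/\lambda)\le C\lambda|x|$ and group the lags into the ranges $(2^lk_*,2^{l+1}k_*]$. This gives
$$Q_j(x)\le C\sum_{l\ge0}\delta2^{l\alpha/2}\tau(\lfloor2^lk_*\rfloor)\le C\varepsilon .$$

*Part (a).* Let $x$ and $r_i$ be as in Lemma 3, and let $\mathcal N_m=\{i:|i-j|\le d_m,\ r_i>2a\}$. We claim that
$$|\mathcal N_m|\ge N\quad\text{implies}\quad H_{jm}(\theta)\ge32a^2d_m.\tag{A.9}$$

Take $k$ from Lemma 3 at level $2a$, and let $v_*=\lceil\tau(k)/w\rceil\le V$. Then $k_{v_*}\le k$. Let $x^\circ$ equal $x$ on $\{k<|i-j|\le d_m\}$ and zero elsewhere. Both $\mathcal N_m$ and the support of $x^\circ$ lie in $J_{v_*}$. Moreover,
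$$\|x^\circ\|_1\ge\tau(k)-\tau(d_m)\ge(v_*-2)w,\qquad(|\theta_i|-a)_+\ge|x_i^\circ|+a\,\mathrm I\{i\in\mathcal N_m\}.$$

Suppose first that $v_*\le v_0$. Then $\sum_{J_{v_*}}(|\theta_i|-a)_+\ge(v_*-2)w+Na\ge v_*w$, and Lemma 2(ii) applies to $g_{v_*}$.

Suppose next that $v_*>v_0$, and let $v$ satisfy (A.4) with $x^\circ$ in place of $x$. By (A.7),
$$\sum_{i\in J_v}(|\theta_i|-a)_+\ge S_v(\theta)-\frac{Na}4+\sum_{i\in J_{v_0}}|x_i^\circ|+\frac{3Na}4\ge\|x^\circ\|_1+(v-v_*-2)w+4w\ge vw .$$
The set $J_v$ also contains at least $N/2\ge|J_v|/R$ elements of $\mathcal N_m$. So Lemma 2(ii) applies to $g_v$, and these values of $v$ have $\pi(\theta)$-mass at least $1/2$.

In both cases $H_{jm}(\theta)\ge c2^{-m}\varepsilon e^u/\{(v_0+1)R\}$. Each of $v_0$, $R$ and $a^2d_m/\varepsilon$ is at most $e^{C(m+1)}$, with $C$ independent of $C'$. A sufficiently large $C'$ therefore gives (A.9).

Now consider the indices with $2^{m+1}\delta<r_i\le2^{m+2}\delta$ and $|i-j|\le d_m$. They contribute at most $16a^2|\mathcal N_m|$ to $\sum_ir_i^2$. Since $|\mathcal N_m|\le2d_m$ and $Na^2=2^{-m}\varepsilon$, (A.9) bounds this by $16\cdot2^{-m}\varepsilon+H_{jm}(\theta)$. The total over $m$ is at most $32\varepsilon+H_j(\theta)$.

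Every remaining index has either $r_i\le2\delta$, or $r_i\le2^{m+2}\delta$ and $|i-j|>d_m$ for some $m$. By (A.6), it satisfies $r_i\le C\max(\delta,\lambda_{ij})$. Also $r_i\le|\theta_i|$. These indices thus contribute at most $C\varepsilon$ from lags up to $k_*$, and at most $CQ_j(\theta)$ from larger lags. $\square$

**Proof of Proposition 2.** Apply Lemma 1 to $Y_i=X_iX_i'\in\mathbb R^{p\times p}$, whose covariance is at most $\kappa^2I$ by Assumption 1. A row $Z_j$ of $Z$ has $\mathrm E\|Z_j\|_\infty^2\le1+\ell$. Gaussian concentration then gives $\mathrm E\exp(b\|Z_j\|_\infty)\le\exp(b\sqrt{1+\ell}+b^2/4)$ for $b>0$. Since $\varsigma/\delta\le C\sqrt\ell/L$,
$$\mathrm E\exp(C\varsigma\|Z_j\|_\infty/\delta)\le p^{C/L}.\tag{A.10}$$

We first bound the Taylor remainder. By (A.1) and Proposition 1(b) with $x=0$,
$$|Q_j(z)+H_j(z)|\le Cp\varepsilon\exp(C\|z\|_\infty/\delta).$$
Cauchy's estimate on a circle of radius $e^3$ bounds the remainder after degree $n$ by $Cp\varepsilon e^{-3n}\exp(C\|z\|_\infty/\delta)$. Now $p\le e^n$ and $\|\Sigma_j\|_\infty/\delta\le\kappa n/L$. For large $L$, the remainder is therefore at most $C\varepsilon e^{-n}$, both at $\Sigma_j$ and in $L^2$ at $\Sigma_j+\varsigma Z_j$. This proves the claim about the mean and shows that
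$$\operatorname{Var}(T_n)\le2\mathrm E|\Phi(\Sigma+\varsigma Z)-\Phi(\Sigma)|^2+C\varepsilon^2e^{-2n}.$$

By the mean value property, each term of $\Phi(\Sigma+\varsigma Z)$ has expectation equal to its value at $\Sigma$. The terms $H_j$ are independent of one another, and so are the summands of the $Q_j$. It suffices to add their variances, which are of three kinds.

First, since $t/\delta\le C\ell/L$, Proposition 1(b) and (A.10) give $\mathrm E|H_j(\Sigma_j+\varsigma Z_j)|^2\le\varepsilon^2p^{C/L}$.

Second, at most $2k_*(\varsigma/\delta)^{2/\alpha}$ summands of $Q_j$ have $\lambda_{ij}<\varsigma$. By (A.1) and (A.10), each has variance at most $C\varsigma^4p^{C/L}$. As $k_*\delta^4\le\varepsilon^2$, their total is at most $C\varepsilon^2\ell^{2+1/\alpha}p^{C/L}$.

Third, if $\lambda_{ij}\ge\varsigma$, the bound on $F'$ shows that the summand changes by at most
$$C\varsigma|Z_{ji}|\{\min(|\sigma_{ij}|,\lambda_{ij})+\varsigma|Z_{ji}|\}e^{4|Z_{ji}|}.$$
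These variances add up to at most $C\{\varsigma^2Q_j(\Sigma_j)+p\varsigma^4\}$.

Sum over $j$, divide by $p^2$ and take $L$ large. $\square$

The lower bound uses two distributions that agree at low frequencies and have light tails. The light tails ensure that all $p$ rows satisfy (1.1) at once, even when $p$ grows much faster than a power of $n$.

**Lemma 5.** *For any $\beta\in(0,1)$ and $B>0$, there are probability measures $\nu_0,\nu_1$ on $\mathbb R$ such that:*

- *their characteristic functions agree on $[-1,1]$;*
- *$\int\exp(c|y|^\beta)d\nu_i<\infty$ for some $c>0$;*
- *the means $m_i=\int|y|d\nu_i$ satisfy $m_1\ge Bm_0>0$.*

*Proof.* Following Ingham (1934), let $W(y)=\prod_{l\ge1}\sin(c_ly)/(c_ly)$, where $c_l\propto l^{-1/\beta}$ and $\sum c_l=1$. Its Fourier transform is supported in $[-1,1]$. Counting the factors with $c_l|y|\ge e$ gives $|W(y)|\le C\exp(-c|y|^\beta)$, with constants depending on $\beta$.

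Let $K(y)=W(y)\sin(\pi y)/(\pi y)$ and $0<x<1/2$. For $|\omega|\le1$, the functions $e^{\mathrm i\omega y}W(y\pm x)$ have spectrum in $[-2,2]$. The sampling theorem therefore gives
$$\cos(\omega x)=\sum_{l\in\mathbb Z}e_le^{\mathrm i\omega l},\qquad e_l=\tfrac12\{K(l-x)+K(l+x)\}.$$
Let $\nu$ put mass $1/2$ at each of $\pm x$ and mass $-e_l$ at each integer $l$. Its Fourier transform vanishes on $[-1,1]$, so its positive and negative parts have equal mass. For $l\ne0$,
$$|e_l|\le\frac x2\Big|\frac{W(l+x)}{l+x}-\frac{W(l-x)}{l-x}\Big|.$$
By dominated convergence, $\int|y|d\nu^-=o(x)$ as $x\to0$, whereas $\int|y|d\nu^+\ge x$. Fix a small $x$, and normalize $\nu^-$ and $\nu^+$ to obtain $\nu_0$ and $\nu_1$. Finally $m_0>0$. Otherwise both characteristic functions would equal 1 on $[-1,1]$, which would force $m_1=0$. $\square$

**Proof of Theorem 1.** By Chebyshev's inequality, a group average is farther than $t$ from $\sigma_{ij}$ with probability at most $4\ell\kappa^2/(nt^2)=e^{-6}/4$. The median is that far with probability at most $2^{\lceil\ell\rceil}(e^{-6}/4)^{\lceil\ell\rceil/2}\le p^{-3}$. Hence $\max_{i,j}|\tilde\sigma_{ij}-\sigma_{ij}|\le t$ with probability at least $1-p^{-1}$.

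On this event the screen does not reject under $H_0$. It does reject if some $\Sigma_j$ is at $\ell_\infty$ distance more than $2t$ from $K_j$. It remains to treat the covariances to which Proposition 2 applies.

Under $H_0$, Proposition 1(b) gives $\Phi(\Sigma)\le(C_0+1)\varepsilon$. Thus $c_n-\mathrm E(T_n)\ge\varepsilon+C_1/n$, and for $C_1\ge1$,
$$P(T_n>c_n)\le C(p^{-1/2}+C_1^{-2}).$$

For the alternative, project each row of $\Sigma$ on its set $K_j$. In both positions $(i,j)$ and $(j,i)$, place whichever of the two projected entries is smaller in absolute value. The resulting matrix lies in $\mathcal B(\alpha,M)$, and the total squared error has at most doubled. Proposition 1(a) then gives
$$\mathcal D_{\alpha,M}(\Sigma)\le2C_0\{\varepsilon+\Phi(\Sigma)\}.$$
If $\mathcal D_{\alpha,M}(\Sigma)\ge10C_0c_n$, then $\Phi(\Sigma)\ge4c_n$ and $\mathrm E(T_n)-c_n\ge\Phi(\Sigma)/2$. Chebyshev's inequality gives $P(T_n\le c_n)\le C(p^{-1/2}+C_1^{-2})$. Choose $C_1$ large, and note that $c_n\asymp\rho_{np}(\alpha)$. $\square$

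**Proof of Proposition 3.** For large $n$ we have $L(n\ell)^{-1/2}\le t\le1$, and every $\lambda_{ij}$ in $Q_j$ is at least $t\ge\varsigma$. The proof of Proposition 2 therefore applies. If each row is within $2t$ of $K_j$, then soft thresholding $\Sigma$ at $2t$ gives an element of $\mathcal B(\alpha,M)$. Hence
$$\mathcal D_{\alpha,M}(\Sigma)\le p^{-1}\sum_{i,j}\min(\sigma_{ij}^2,4t^2)\le C\Big\{\varepsilon+p^{-1}\sum_jQ_j(\Sigma_j)\Big\}.$$
The rest is as in Theorem 1, with $\varepsilon=t^{(2\alpha+1)/(\alpha+1)}\ge n^{-1}$. $\square$

**Proof of Theorem 2.** Constants may now also depend on $M'$ and $\gamma$.

(i) Since $\gamma<1/(2\alpha+1)$, we can choose $\beta<1$ with $\beta(1+1/\gamma)>2\alpha+2$. Take $\nu_0,\nu_1$ from Lemma 5 with $B=32\cdot3^\alpha M'/M$. Put
$$k=\lceil B_1(n\ell)^{1/(2\alpha+2)}\rceil,\qquad h=8M'k^{-\alpha-1}/m_1,\qquad s=(4n)^{-1/2}/h,$$
where the constant $B_1$ is so large that $s^2\ge12\ell$. Then $k=o(n)$, $k=o(p)$ and $k^\beta/\ell\to\infty$. Also $k^{-2\alpha-1}\asymp\rho_{np}(\alpha)$.

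Let $\Sigma$ be block diagonal, with $\lfloor p/(3k)\rfloor$ blocks of the form
$$\begin{pmatrix}I_k&0&\Theta'\\0&I_k&0\\\Theta&0&I_k+\Theta\Theta'\end{pmatrix},$$
followed by an identity block. Under prior $i\in\{0,1\}$, the entries of all the matrices $\Theta/h$ are independent with law $\nu_i$.

*The priors concentrate on the hypotheses.* An absolute row or column sum of $\Theta$ falls outside $[khm_i/2,2khm_i]$ with probability at most $C\exp(-ck^\beta)$. This follows by truncating the entries of $\Theta/h$ at $k$ and using Chernoff's bound with parameter $\pm ck^{\beta-1}$. So, with probability tending to 1, all of the at most $p$ such sums lie in that interval. We work on this event.

We have $\|\Theta\|\le2khm_i\to0$, so the law is regular normal. Each row of $\Sigma$ has off-diagonal absolute sum at most $2khm_i+(2khm_i)^2\le4khm_i$. Under prior 0 this is at most $M(3k)^{-\alpha}$. Since $\Sigma$ vanishes at lags of $3k$ or more, it lies in $\mathcal B(\alpha,M)$.

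Under prior 1, each row of $\Theta$ has absolute sum at least $4M'k^{-\alpha}$ and occupies $k$ positions at lags greater than $k$. A matrix in $\mathcal B(\alpha,M')$ has absolute sum at most $M'k^{-\alpha}$ in those positions. There are at least $p/6$ such rows, so the Cauchy–Schwarz inequality gives
$$\mathcal D_{\alpha,M'}(\Sigma)\ge\tfrac32M'^2k^{-2\alpha-1}.\tag{A.11}$$

*The two mixtures are close.* In a given block, let $\Xi$ be the $n\times k$ data matrix of the first $k$ variables. It is standard normal under both priors. For $k\le n/4$, we have $P(\|\Xi\|>2\sqrt n)\le e^{-n/8}$ [Davidson and Szarek (2001), Theorem II.13]. Thus $\|\Xi\|\le2\sqrt n$ in all blocks, with probability tending to 1.

Given such a $\Xi$, the data column belonging to a row $\theta$ of $\Theta$ has law $N(\Xi\theta,I_n)$. It can be generated as
$$\Xi\{\theta+(4n)^{-1/2}\xi\}+\xi',\qquad\xi\sim N(0,I_k),\quad\xi'\sim N\{0,I_n-\Xi\Xi'/(4n)\},$$
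with $\xi$ and $\xi'$ independent. The total variation distance between the two mixtures is therefore at most
$$o(1)+p^2\,\mathrm{TV}\{\nu_0*N(0,s^2),\nu_1*N(0,s^2)\}.$$

By Fourier inversion, the two densities differ by at most $e^{-s^2/2}$ everywhere. Use this bound on $|y|\le e^{s^2/4}$ and Markov's inequality outside that interval. The last total variation distance is then at most $Cse^{-s^2/4}=o(p^{-2})$. This proves (i).

(ii) Let $f_A$ be the density of $n$ observations from $N(0,I+A)$. For symmetric $A,\tilde A$ of norm less than 1, Gaussian integration gives
$$\int f_Af_{\tilde A}/f_0=\det(I-A\tilde A)^{-n/2}.\tag{A.12}$$
Let $k=\lfloor p/3\rfloor$ and $a=(b/n)^{1/2}$, with a constant $b\le1/4$. Match the first $k$ variables to the last $k$ by a uniform random permutation. Let $A$ equal $a$ at matched pairs and zero elsewhere. These lags exceed $k$, and $M'k^{-\alpha}\le a/2$ for large $n$. Hence $\mathcal D_{\alpha,M'}(I+A)\ge a^2/8$.

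Let $N_l$ be the number of cycles of length $l$ in a uniform permutation of $k$ points. By (A.12), the chi-square divergence of the mixture from $f_0$ is
$$\mathrm E\prod_l(1+t_l)^{N_l}-1,\qquad t_l=(1-a^{2l})^{-n}-1\le4na^{2l}.$$
Counting choices of disjoint cycles gives $\mathrm E\prod_l\binom{N_l}{r_l}\le\prod_l(l^{r_l}r_l!)^{-1}$. The divergence is therefore at most $\exp(\sum_lt_l/l)-1\le e^{8b}-1$, which tends to zero with $b$. $\square$

**Proof of Proposition 4.** Let $\Sigma=I+uu'/(2p)$, with $u$ uniform on $\{-1,1\}^p$. For $k=\lfloor p/3\rfloor$, the upper right $k\times k$ corner of $\Sigma$ has norm $k/(2p)\to1/6$. The same corner of a matrix in $\mathcal B(\alpha,M)$ has norm at most $Mk^{-\alpha}$. So the distance exceeds $1/7$ for large $p$.

Let $\tilde u$ be an independent copy of $u$. By (A.12), one plus the chi-square divergence is at most
$$\mathrm E\exp\{n(u'\tilde u)^2/(4p^2)\}\le\{1-n/(2p)\}^{-1/2}\to1.\qquad\square$$

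**Proof of Theorem 3.** An error in (i) requires either a rejection at a candidate not exceeding $\alpha(\Sigma)$, or an acceptance at the next candidate. Theorem 1 and a union bound give the claim.

For (ii), use the priors from Theorem 2(i) with $\alpha=\alpha_i$ and $M'=M$, on the event considered there. Under prior 1, the off-diagonal row sums are at most $Ck^{-\alpha_i}\le M(3k)^{-\alpha_{i-1}}$. Together with (A.11), this shows that $\alpha(\Sigma)=\alpha_{i-1}$ and that (4.1) holds for small $b_i$.

Under prior 0, $\Sigma\in\mathcal B(\alpha_i,M)$, and each row of $\Theta$ has absolute sum at least $ck^{-\alpha_i}$. If $i<J$, the argument for (A.11) gives $\mathcal D_{\alpha_{i+1},M}(\Sigma)\ge ck^{-2\alpha_i-1}$, which is of larger order than $\rho_{np}(\alpha_{i+1})$. Thus $\alpha(\Sigma)=\alpha_i$ and (4.1) holds. The total variation distance between the two mixtures tends to zero, which proves (ii). $\square$
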